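# The Typical Underdeterministic Model

Claude

*Autonomous unpublished manuscript*

An underdeterministic causal model says which values a variable may take given the values of its parents, and it assigns them no probabilities. Wysocki (2026) proved that d-separation implies independence in these models, and he gave examples where the converse fails. In Bayesian networks, such examples are exceptional. Are they exceptional here too? If not, which independences does a typical underdeterministic model have?

I answer these questions for any fixed acyclic diagram whose equations are filled in independently at random. The ranges, and the expected number of values each equation returns, grow as positive powers of a parameter $n$. After motivating the problem (§1) and defining the models (§2), I attach a number to each independence claim (§3). Its sign decides whether the claim typically holds, typically fails, or does neither (§4).

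The criterion differs sharply from d-separation. Among all models with $n$ values per variable, the fraction that are faithful tends to zero as soon as three variables are connected in the diagram. If every equation instead returns about $n^\beta$ of the $n$ values, faithfulness is typical only on an interval of exponents $\beta$. A directed path with six edges makes this interval empty.

In the same uniform setting (§5), type causation typically reaches exactly $\lfloor 1/\beta\rfloor$ edges. For $\beta>1/2$, the possible histories typically reveal the whole diagram. For fixed rational $\beta$, deciding typical dependence takes polynomial time if $\beta\ge 1/2$ and is NP-complete otherwise. The proofs are in §7.

## 1 Motivation

A parcel is at depot $x$ on Monday, at $y$ on Tuesday, and at $z$ on Wednesday. There are many depots. You know where the parcel may start and where each depot may forward it on each day, but you know no odds. The diagram is $x\to y\to z$.

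Suppose each depot may forward the parcel to a haphazardly chosen half of the depots. Monday's location then rules out half of Tuesday's locations but none of Wednesday's, because some two-step route leads everywhere. So $x$ and $z$ are independent. Suppose instead that there are very few options at each stage, so that different routes never meet. Wednesday's location then reveals the route, and $x$ and $y$ are independent given $z$. Neither independence is a d-separation, and neither needs fine-tuning. A criterion for typical independence must account for both.

For Bayesian networks, d-separation is that criterion. Unfaithful parameters have measure zero in linear Gaussian and discrete networks (Spirtes, Glymour, & Scheines, 1993; Meek, 1995). Faithful networks are also open and dense without parametric assumptions (Boeken, Forré, & Mooij, 2026). Work on nondeterministic models has studied their counterfactual logic and what experiments reveal about their diagrams (Barbero, 2023; Beckers, 2025). I know of no earlier account of their typical independences.

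The closest mathematics concerns random structures. Underdeterministic independence is the embedded multivalued dependency of database theory (Fagin, 1977), and the solutions to a model form a join of relations. Demetrovics et al. (1998) study functional dependencies in a random relation. Atserias, Grohe, and Marx (2013) determine when a random join is empty and when its size is concentrated.

Independence is also a first-order property, so one expects zero–one laws for dense models (Glebskii et al., 1969; Fagin, 1976) and for sparse models with generic exponents (Shelah & Spencer, 1988). I take weights, closures, and the extension lemma from that tradition (Spencer, 1990; Baldwin & Shelah, 1997). The contribution here is an explicit criterion for independence, valid at rational and critical exponents too, together with its causal consequences.

## 2 Random models

Fix a finite acyclic diagram $\mathcal G$ on variables $V$. I write $XY$ for $X\cup Y$, and $s[X]$ for the projection of an assignment $s$ onto $X$. The set $\mathrm{An}(S)$ consists of $S$ and its ancestors, and $S$ is *ancestral* if $\mathrm{An}(S)=S$. A variable without parents is exogenous; the others are endogenous.

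The *family* $F_v$ consists of $v$ and its parents. An *entry* is an assignment over a family, and a *table* declares each entry allowed or forbidden. The table gives the structural equations: $v$ may take a value iff that value and its parents' values form an allowed entry. An assignment $s$ over $T$ is *allowed* if $s[F_v]$ is allowed for every $F_v\subseteq T$. The *solutions* are the allowed assignments over $V$.

A *triple* consists of pairwise disjoint sets $X,Y,Z$, with $X$ and $Y$ nonempty. Wysocki's independence $X\perp Y\mid Z$ holds iff, for any solutions $s,t$ that agree on $Z$, some solution agrees with $s$ on $XZ$ and with $t$ on $Y$. A model is *faithful* if every independent triple is d-separated.

Now give $v$ a range of $n_v$ values. Allow each entry over $F_v$ with probability $p_v$, independently of all other entries. I assume that, for fixed real exponents and a fixed $\varepsilon>0$,

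$$
n_v=\Theta(n^{r_v}),\qquad n_vp_v=\Theta(n^{b_v}),\qquad 0<b_v\le r_v,\qquad p_v\le1-\varepsilon\ \text{ for endogenous }v. \tag{1}
$$

So $v$'s equation returns about $n^{b_v}$ values out of about $n^{r_v}$. A property holds *typically* if its probability tends to 1 as $n\to\infty$. Typically, every equation returns a value on every input, and every parent makes a difference (§7.1). The table is then a model in Wysocki's sense, with diagram exactly $\mathcal G$.

The *uniform model of breadth* $\beta\in(0,1]$ has $n_v=n$ and $p_v=\frac12n^{\beta-1}$ for all $v$, so $r_v=1$ and $b_v=\beta$. At breadth 1, all tables are equally likely, and probability just counts them. At no breadth does a model assign probabilities to its own solutions.

## 3 Closures and twins

Call $v\in T$ *complete in $T$* if $F_v\subseteq T$, and *incomplete* otherwise. The *weight* of $T$ is

$$
\delta(T)=\sum_{v\text{ complete in }T}b_v\;+\sum_{v\text{ incomplete in }T}r_v. \tag{2}
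$$

The expected number of allowed assignments over $T$ is $\Theta(n^{\delta(T)})$.

Among the supersets of $S$ with least weight, one contains all the others. This is the *closure* $\mathrm{cl}(S)$, and it lies between $S$ and $\mathrm{An}(S)$ (§7.1). Typically, the equations whose families lie in the closure settle which events over $S$ are possible.

For any set $C$, let $H(C)$ be the undirected graph on $C$ that joins two variables when some family contained in $C$ contains both. If $C$ is ancestral, this is its moral graph. Thus $Z$ d-separates $X$ and $Y$ iff it separates them in $H(\mathrm{An}(XYZ))$ (Lauritzen et al., 1990).

An illustration: in the uniform parcel model, $\delta(\{x,z\})=\beta+1$ and $\delta(V)=3\beta$. So the closure of $\{x,z\}$ contains $y$ iff $\beta\le1/2$. For larger $\beta$, its graph has no edges. This is the first independence from §1.

The second independence concerns pairs of histories. A *$D$-twin* is a pair of solutions that differ exactly on $D$. Its restriction to $T$ is a pair of allowed assignments that differ exactly on $D\cap T$. The expected number of such pairs is $\Theta(n^{\delta_D(T)})$, where

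$$
\delta_D(T)=2\delta(T)-\delta(T\setminus D). \tag{3}
$$

Call $v$ a *merge* if it lies outside $D$ but has a parent in $D$. Table 1 splits (3) into contributions of single variables. Only complete merges can contribute zero or less.

*Table 1. The contribution of $v\in T$ to $\delta_D(T)$.*

| | $v\in D$ | $v$ is a merge | neither |
|---|---|---|---|
| complete in $T$ | $2b_v$ | $2b_v-r_v$ | $b_v$ |
| incomplete in $T$ | $2r_v$ | $r_v$ | $r_v$ |

A set $D\subseteq V\setminus Z$ *links* a triple if it contains every vertex of some path from $X$ to $Y$ in $H(\mathrm{cl}(XYZ))$. The triple's *margin* is

$$
\kappa(X,Y\mid Z)=\max_{D\text{ linking}}\ \ \min_{\varnothing\ne T\subseteq V}\delta_D(T), \tag{4}
$$

with $\kappa=-\infty$ if no set links it.

For instance, only $D=\{x,y\}$ links $x$ and $y$ given $z$ in the uniform parcel model. Here $z$ is a merge, and $\delta_D(V)=6\beta-1$. Every smaller nonempty set has positive $\delta_D$, so the margin changes sign at $\beta=1/6$.

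## 4 Independence and faithfulness

**The criterion theorem.** *Assume (1), and take any triple.*

1. *If $\kappa>0$, then typically $X\not\perp Y\mid Z$.*
2. *If $\kappa<0$, then typically $X\perp Y\mid Z$.*
3. *If $\kappa=0$, the probability of $X\perp Y\mid Z$ stays bounded away from both 0 and 1 for large $n$.*

The criterion simplifies when every equation leaves open about the square root of its range or more.

**The separation corollary.** *Assume (1), with $r_v\le 2b_v$ for all $v$. Typically, for every triple,*

$$X\perp Y\mid Z\quad\text{iff}\quad Z\text{ separates }X\text{ and }Y\text{ in }H(\mathrm{cl}(XYZ)).$$

*If also $\sum_{u\in \mathrm{An}(v)}b_u\le r_v$ for all $v$, then $\mathrm{cl}=\mathrm{An}$, and the model is typically faithful.*

So d-separation is one case of the criterion. Every diagram has such a case: give the $i$th variable in a topological order $b_v=2^i$ and $r_v=2^{i+1}$. Here the ranges grow rapidly along the causal order. Counting models with equal ranges gives the opposite extreme, where every set is its own closure.

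**The family corollary.** *Among models with diagram $\mathcal G$ and given ranges of size $n$, a fraction tending to 1 satisfy, for every triple,*

$$X\perp Y\mid Z\quad\text{iff}\quad\text{no family contained in }XYZ\text{ meets both }X\text{ and }Y.$$

*With countably infinite ranges, the same holds for a comeager set of models, in the product topology on tables. Models satisfying this equivalence are faithful iff every component of $\mathcal G$ has at most two variables.*

In these models, two variables are unconditionally dependent only if one is the sole parent of the other. A common cause alone never makes them dependent.

Choosing the sparsest diagram that fits the independences (Raskutti & Uhler, 2018) also goes wrong. Add the edge $x\to z$ to the parcel diagram. Almost all models still satisfy $x\perp z$. They therefore satisfy the only d-separation of $x\to y\leftarrow z$, which has fewer edges than the true diagram.

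Can a smaller breadth restore faithfulness? Suppose $\mathcal G$ has an edge, and let $m=\max_v|\mathrm{An}(v)|-1$. Call distinct $u,v$ an *exceptional pair* if $|\mathrm{An}(u)|=|\mathrm{An}(v)|=m+1$ and $|\mathrm{An}(u)\cap \mathrm{An}(v)|=1$. Put

$$
\beta^+=\begin{cases}2/(2m+1)&\text{if there is an exceptional pair,}\\ 1/m&\text{otherwise.}\end{cases} \tag{5}
$$

**The window theorem.** *Every diagram with an edge has a threshold $\beta^-\in[0,1/2)$, given by (12) below, such that:*

1. *The uniform model is typically faithful iff $\beta^-<\beta\le\beta^+$. It is typically unfaithful if $\beta<\beta^-$ or $\beta>\beta^+$.*
2. *If the diagram contains a directed path with six edges, the uniform model is typically faithful at no breadth. If it contains one with seven edges, the model is typically unfaithful at every breadth.*
3. *For a chain with $\ell\ge2$ edges, $\beta^-=1/6$ and $\beta^+=1/\ell$. So six cannot be lowered to five.*

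Short paths do not guarantee a window, as the diagram of Wysocki's economists case shows. An oracle $\mathsf O$ parents three economists $\mathsf P,\mathsf A,\mathsf T$. A soothsayer $\mathsf S$ parents $\mathsf A$ and $\mathsf T$, and the economists parent the government $\mathsf G$. For $\beta>1/5$, typically $\mathsf O\perp\mathsf G$ (§7.5). Now condition on $\mathsf{PATG}$. Only $D=\mathsf{OS}$ can link $\mathsf O$ and $\mathsf S$, and $\delta_D(\mathsf{OSPAT})=10\beta-3$. So for $\beta<3/10$, typically $\mathsf O\perp\mathsf S\mid\mathsf{PATG}$. Every breadth falls under at least one of these cases.

## 5 Type causation and discovery

On Wysocki's definition, $x$ *causes* $y$ if, with some other variables frozen by an intervention, two settings of $x$ yield different sets of possible values of $y$. The criterion theorem determines this relation too.

**The horizon theorem.** *In the uniform model of breadth $\beta$, typically, for all distinct $x$ and $y$: $x$ causes $y$ iff some directed path from $x$ to $y$ has at most $1/\beta$ edges.*

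Above breadth $1/2$, then, a variable typically causes only its children. In the economists diagram, the oracle typically causes the government's tax iff $\beta\le1/2$.

The same breadth is a threshold for discovery and for computation. Call the set of a model's independent triples its *pattern*.

**The square-root theorem.** *Consider uniform models.*

1. *If $\beta>1/2$, a procedure that does not depend on $\beta$ typically recovers $\mathcal G$ from the ranges and the set of solutions. Once the exogenous variables are known, it needs only the pattern.*
2. *If $\beta\le1/2$, there are two diagrams with the same exogenous variables whose patterns are asymptotically indistinguishable: the total variation distance between their distributions tends to 0.*
3. *Fix a rational $\beta$. Given a diagram and a triple, deciding whether the triple is typically dependent takes polynomial time if $\beta\ge1/2$. It is NP-complete if $\beta<1/2$.*

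Unfaithfulness helps the procedure in part 1. A faithful model on a complete diagram has no independences, so its pattern says nothing about the causal order. A typical model of breadth above $1/2$ has enough independences to reveal the order once its first variable is known.

## 6 Conclusion

For random tables satisfying (1), typical dependence requires two things. The variables must be connected within their closure, and there must be two histories that differ along the connection. Broad equations undermine the first requirement, and narrow equations undermine the second. In many diagrams, no common breadth meets both requirements for all d-connected triples.

These results concern fixed diagrams, large ranges, and independently chosen entries. They do not cover equations that return boundedly many values or have special structure, such as monotonicity. At margin zero, I have not determined whether the probability of independence converges.

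## 7 Proofs

### 7.1 Prerequisites

Constants in asymptotic notation may depend on $\mathcal G$ and on the constants in (1).

*Tables are typically models.* On a given input, $v$'s equation returns nothing with probability at most $e^{-n_vp_v}$, and there are polynomially many inputs. On two given inputs that differ at one parent, it returns the same set with probability $(1-2p_v(1-p_v))^{n_v}\le e^{-2\varepsilon n_vp_v}$. A union bound finishes the argument.

*Weights.* Put $a_v=r_v-b_v\ge0$, so that $p_v=\Theta(n^{-a_v})$. Then

$$
\delta(T)=r(T)-a(T),\qquad\text{where}\quad r(T)=\sum_{v\in T}r_v,\quad a(T)=\sum_{F_v\subseteq T}a_v. \tag{6}
$$

The indicator of $F_v\subseteq T$ is supermodular in $T$, so $\delta$ is submodular. Its minimizers among the supersets of $S$ are therefore closed under union. Hence $C=\mathrm{cl}(S)$ is well defined. We have $\delta(T)\ge\delta(C)$ for $T\supseteq S$, and $\delta(T)>\delta(C)$ for $T\supsetneq C$.

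Intersecting a set with $\mathrm{An}(S)$ deletes positive terms from (2) and changes no others. So $C\subseteq \mathrm{An}(S)$.

Let $U$ be a nonempty set of incomplete members of $C$. Adding $\mathrm{An}(U)$ to $C$ must raise its weight. The added variables are complete, the members of $U$ become complete, and no other term of (2) increases. Therefore

$$
\sum_{u\in \mathrm{An}(U)\setminus C}b_u>\sum_{v\in U}a_v. \tag{7}
$$

*Inequalities.* Let each of finitely many events $E_i$ say that a specified set of entries is allowed. Put $\mu=\sum_i\Pr(E_i)$. Let $\Delta$ be the sum of $\Pr(E_i\cap E_j)$ over ordered pairs that share an entry, including $i=j$. Janson's inequality (Janson, Łuczak, & Ruciński, 2000, Theorem 2.14) gives

$$
\Pr(\text{no }E_i)\le e^{-\mu^2/(2\Delta)}. \tag{8}
$$

Harris's (1960) inequality says that increasing functions of independent bits have nonnegative covariance. So, if every $\Pr(E_i)\le1-\varepsilon$,

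$$
\Pr(\text{no }E_i)\ge\prod_i(1-\Pr(E_i))\ge e^{-\mu/\varepsilon}. \tag{9}
$$

Finally, if $W,W'$ are increasing and take nonnegative integer values,

$$
\Pr(W=W'=0)\le\Pr(W=0)\Pr(W'=0)+\mathrm{Cov}(W,W'). \tag{10}
$$

This is a standard device (cf. Newman, 1980). Put $I=\min(W,1)$ and $I'=\min(W',1)$. Since $W-I$ and $W'-I'$ are increasing, Harris's inequality gives

$$\mathrm{Cov}(W,W')-\mathrm{Cov}(I,I')=\mathrm{Cov}(W-I,W')+\mathrm{Cov}(I,W'-I')\ge0,$$

which is (10). Conditioning on specified entries being allowed preserves independence of the entries, so (9) and (10) remain available afterward.

**The extension lemma.** *If $C$ is a closure, then typically every allowed assignment over $C$ extends to a solution.*

This is a many-sorted form of Spencer's (1990) extension theorem, and I include its short proof. Assume $C\ne V$, and fix an assignment over $C$. For each extension $h$ to $V$, let $E_h$ say that $h$'s entries on families not contained in $C$ are allowed. Then $\mu=\Theta(n^{\delta(V)-\delta(C)})$.

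Two extensions that share such an entry agree on exactly some set $T\supsetneq C$. The pairs with a given $T$ contribute

$$O\big(n^{\delta(V)-\delta(C)}\,n^{\delta(V)-\delta(T)}\big)=O\big(\mu^2n^{\delta(C)-\delta(T)}\big)$$

to $\Delta$. As $\delta(T)>\delta(C)$, inequality (8) bounds the probability that no $E_h$ occurs by $\exp(-\Omega(n^\eta))$ for some $\eta>0$. Sum over the polynomially many assignments over $C$. ∎

### 7.2 The criterion theorem: independence

Fix a triple, and write $S=XYZ$.

**The gluing lemma.** *Suppose $C\supseteq S$ and every allowed assignment over $C$ extends to a solution. Let solutions $s,t$ agree on $Z$ and differ exactly on $D$. If $D$ contains no path from $X$ to $Y$ in $H(C)$, some solution agrees with $s$ on $XZ$ and with $t$ on $Y$.*

Take the subgraph of $H(C)$ induced by $D\cap C$, and let $K$ be the union of its components that meet $X$. Define $h$ over $C$ to be $s$ on $K$ and $t$ elsewhere. For each family $F\subseteq C$, the set $F\cap D$ is a clique, so it lies inside $K$ or avoids $K$. Hence $h[F]$ equals $s[F]$ or $t[F]$, and $h$ is allowed. Since $K$ contains $X\cap D$ and avoids $Y$, the assignment $h$ agrees with $s$ on $XZ$ and with $t$ on $Y$. Extend it to a solution. ∎

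Now let $C=\mathrm{cl}(S)$. By the two lemmas, outside an event of probability $o(1)$, dependence requires a $D$-twin for some linking $D$.

Suppose $\kappa\le0$. For each linking $D$, choose a nonempty $T_D$ with $\delta_D(T_D)\le\kappa$. For each pair of assignments over $T_D$ that differ exactly on $D\cap T_D$, take the event that both are allowed. If none of these events occurs, there is no twin for any linking set. By (3), their probabilities sum to $O(\sum_D n^{\delta_D(T_D)})$.

If $\kappa<0$, this sum tends to 0, which proves part 2.

If $\kappa=0$, the sum is bounded. By Table 1, each $T_D$ contains a complete merge. So each event involves an entry of an endogenous variable and has probability at most $1-\varepsilon$. By (9), the probability of independence is bounded away from 0. This proves half of part 3.

### 7.3 The criterion theorem: dependence

Suppose $\kappa\ge0$, and fix a linking $D$ that attains it. Keep $S=XYZ$ and $C=\mathrm{cl}(S)$.

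A *candidate* $\tau=(s,t)$ is a pair of assignments over $V$ that differ exactly on $D$. Its *points* are the variable–value pairs occurring in $s$ or $t$, and its entries are those of $s$ and $t$. A *hybrid* of $\tau$ is an assignment over $C$ that agrees with $s$ on $XZ$ and with $t$ on $Y$.

Let $A_\tau$ say that $s$ and $t$ are solutions, and let $B_\tau$ say that no hybrid of $\tau$ is allowed. Let $N$ count the candidates for which both hold. If $N>0$, the triple is dependent. Put

$$\mu=\sum_\tau\Pr(A_\tau),\qquad q=\Pr(B_\tau\mid A_\tau).$$

By symmetry, $q$ does not depend on $\tau$, so $\mathbb EN=\mu q$. I bound $q$ from below and then estimate $\mathbb EN^2$.

*First, $q$ is bounded away from 0.* For a hybrid $h$, let $T(h)$ be the set of variables where $h$ agrees with $s$ or with $t$. Then $S\subseteq T(h)\subseteq C$. There are $O(n^{r(C)-r(T)})$ hybrids with $T(h)=T$. Their entries on families not contained in $T$ are not entries of $\tau$. Hence

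$$
\sum_{h:\,T(h)=T}\Pr(h\text{ is allowed}\mid A_\tau)=O\big(n^{\delta(C)-\delta(T)}\big)=O(1). \tag{11}
$$

Moreover, every hybrid has an entry of an endogenous variable that is not an entry of $\tau$. Suppose not, and take a path $u_0,\dots,u_k$ from $X$ to $Y$ in $H(C)$ that lies in $D$. The hybrid agrees with $s$ at $u_0$. If it agrees with $s$ at $u_i$, it differs from $t$ there. Its entry on a family within $C$ containing $u_i$ and $u_{i+1}$ must then be $s$'s entry, so it agrees with $s$ at $u_{i+1}$. It thus differs from $t$ at $u_k\in Y$, a contradiction.

So each hybrid is allowed with conditional probability at most $1-\varepsilon$. Now (9) and (11) give $q=\Omega(1)$.

*Second, take pairs of candidates that share a point,* including identical candidates. Fix $\tau=(s,t)$. Let $P$ consist of the variables at which $s$'s point also belongs to $\tau'$, and define $Q$ likewise for $t$. Then $P\setminus D=Q\setminus D$, and $P\cup Q\ne\varnothing$.

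The fraction of candidates $\tau'$ with given $P,Q$ is $O(n^{-r(P)-r(Q)+r(P\setminus D)})$. A shared entry is either $s[F]$ with $F\subseteq P$ or $t[F]$ with $F\subseteq Q$. The two coincide when $F\subseteq P\setminus D$. So conditioning on $A_\tau$ multiplies $\Pr(A_{\tau'})$ by $O(n^{a(P)+a(Q)-a(P\setminus D)})$. These pairs therefore contribute $O(\mu^2n^{-w})$ to $\mathbb EN^2$, where

$$w=\delta(P)+\delta(Q)-\delta(P\setminus D)=\tfrac12\big(\delta_D(P)+\delta_D(Q)\big)\ge\kappa/2.$$

*Third, take candidates $\tau,\tau'$ that share no point.* Then $A_\tau$ and $A_{\tau'}$ are independent. Write $\Pr^*$ for probability conditional on both. Let $W$ count the allowed hybrids of $\tau$ that use no point of $\tau'$, and define $W'$ symmetrically.

The hybrids eligible for $W$ use no entry of $\tau'$, so $\Pr^*(W=0)=\Pr(W=0\mid A_\tau)$. Any other hybrid $h$ of $\tau$ takes one of at most two prescribed values at some variable $v\notin T(h)$. This reduces the count in (11) by a factor of order $n^{r_v}$. Given $A_\tau$, some such hybrid is therefore allowed with probability $o(1)$. Consequently,

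$$\Pr\nolimits^*(W=0)\le q+o(1),$$

and the same holds for $W'$.

Only hybrids $h,h'$ that share an entry contribute to $\mathrm{Cov}^*(W,W')$. Such hybrids agree on exactly some nonempty set $U$. Put $T=T(h)$ and $T'=T(h')$, the latter relative to $\tau'$. Neither hybrid uses a point of the other's candidate, so $U$ avoids $T\cup T'$.

For given $T,T',U$, there are $O(n^{2r(C)-r(T)-r(T')-r(U)})$ such pairs. Consider $h$'s entries on families not contained in $T$, and $h'$'s entries on families not contained in $T'$. None belongs to either candidate, and the two lists overlap exactly on the families contained in $U$. So these pairs contribute

$$O\big(n^{2\delta(C)-\delta(T)-\delta(T')-\delta(U)}\big)=O\big(n^{-\delta(U)}\big)=o(1)$$

to the covariance. By (10), uniformly in $\tau$ and $\tau'$,

$$\Pr\nolimits^*(B_\tau\cap B_{\tau'})\le\Pr\nolimits^*(W=W'=0)\le q^2+o(1).$$

Combining the three steps with the Cauchy–Schwarz inequality gives

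$$\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{q^2}{q^2+o(1)+O(n^{-\kappa/2})}.$$

The right side tends to 1 if $\kappa>0$, and it is bounded away from 0 if $\kappa=0$. This proves part 1 and the rest of part 3. ∎

### 7.4 The separation and family corollaries

If $r_v\le2b_v$ for all $v$, no contribution in Table 1 is negative. The topologically first member of a nonempty $T$ is exogenous or incomplete, so its contribution is positive. Hence $\kappa>0$ whenever a linking set exists, that is, whenever $Z$ fails to separate $X$ and $Y$ in $H(\mathrm{cl}(XYZ))$. There are finitely many triples, so the equivalence typically holds for all of them at once.

If also $\sum_{u\in \mathrm{An}(v)}b_u\le r_v$, inequality (7) fails for $U=\{v\}$. So closures have no incomplete members, and $\mathrm{cl}=\mathrm{An}$. This proves the separation corollary.

At breadth 1, $\delta(T)=|T|$ and $\mathrm{cl}(S)=S$. A path from $X$ to $Y$ in $H(XYZ)$ that avoids $Z$ must contain an edge between $X$ and $Y$. This gives the family corollary for finite ranges.

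For countably infinite ranges, consider these conditions on a table:

1. For a given assignment over a set $S$, some extension to $V$ has allowed entries on all families not contained in $S$.
2. For a given triple and a family $F\subseteq XYZ$ meeting $X$ and $Y$, there are solutions $s,t$ that differ exactly on $V\setminus Z$ and whose mixed entry on $F$ is forbidden. The mixed entry follows $s$ on $XZ$ and $t$ on $Y$.
3. A given equation returns a value on a given input.
4. A given parent makes a difference to a given child.

There are countably many conditions. Each is witnessed by finitely many entries, so each defines an open set. Each is also dense: once finitely many entries are decided, a witness can be built using values that occur in none of them. Their intersection is therefore comeager. On it, conditions 3 and 4 make the table a model with diagram $\mathcal G$. Condition 2 gives the claimed dependences. Condition 1 and the gluing lemma, with $C=XYZ$, give the claimed independences.

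If all components have at most two variables, every d-connection is an edge that is a family, so these models are faithful. Otherwise, either some variable has two parents, or there is a chain or fork with nonadjacent ends. Either way, two variables are d-connected given $\varnothing$ but do not form a family, so they are independent. ∎

### 7.5 The window theorem

*Closures at small breadth.* Suppose $\beta\le1/m$, and let $w$ be incomplete in a closure $C$. By (7), $(|\mathrm{An}(w)\setminus C|+1)\beta>1$. So $w$ has exactly $m$ proper ancestors, and none lies in $C$. In particular, $w$ is childless. Thus every member of $C$ with a child is complete, and the complete members form an ancestral set $C_0$.

*Suppose $\beta>1/m$.* Then $m\ge2$. Take $v$ with $m$ proper ancestors and an exogenous ancestor $u$ of $v$. The variable $v$ is incomplete in $S=\{u,v\}$, so $\delta(S)=1+\beta$. A proper superset weighs at least $1+2\beta$ if it has an incomplete member. Otherwise it weighs at least $(m+1)\beta>1+\beta$. So $\mathrm{cl}(S)=S$, and $H(S)$ has no edges. Typically $u\perp v$, although they are d-connected.

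*Suppose $\beta^+<\beta\le1/m$.* Take an exceptional pair $S=\{u,v\}$. Neither is an ancestor of the other, so $\delta(S)=2$. If either were complete in $\mathrm{cl}(S)$, the closure would contain their common ancestor, and both would be complete. The closure would then be $\mathrm{An}(S)$, which weighs $(2m+1)\beta>2$. This is impossible. So both are incomplete, and $\mathrm{cl}(S)=S$. Again, a d-connected pair is typically independent.

*Suppose $\beta\le\beta^+$.* Let $S=XYZ$ and $C=\mathrm{cl}(S)$. If $v,w$ are distinct incomplete members of $C$, (7) gives $|\mathrm{An}(\{v,w\})|\,\beta>2$. By (5), $\mathrm{An}(v)$ and $\mathrm{An}(w)$ must be disjoint.

Thus $\mathrm{An}(S)$ is the disjoint union of $C_0$ and the sets $\mathrm{An}(w)$ for incomplete $w$. These parts are ancestral, so no edge of $H(\mathrm{An}(S))$ joins two of them. Each $\mathrm{An}(w)$ meets $S$ at most in $w$, so every path from $X$ to $Y$ lies in $C_0$. Hence $H(C)$ and $H(\mathrm{An}(S))$ determine the same linking sets. In particular, a triple has a linking set iff it is d-connected.

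For nonempty $T$, the quantity $\delta_D(T)$ is a nondecreasing affine function of $\beta$, positive at $\beta=1/2$ by §7.4. Let $\theta(D,T)=\inf\{\beta>0:\delta_D(T)>0\}$, and put

$$
\beta^-=\max_{\text{d-connected triples}}\ \ \min_D\ \ \max_{T\neq\varnothing}\ \theta(D,T). \tag{12}
$$

Here $D\subseteq V\setminus Z$ ranges over sets containing a path from $X$ to $Y$ in $H(\mathrm{An}(XYZ))$. For $0<\beta\le\beta^+$, the least margin of a d-connected triple has the sign of $\beta-\beta^-$. The criterion theorem now gives part 1.

For part 2, take a directed path $v_1\to\dots\to v_{\ell+1}$ with $\ell\ge6$. By the above, we may assume $\beta\le1/m$. Put $k=|\mathrm{An}(v_3)|$, so that $m\ge k+\ell-3$. Consider $v_1$ and $v_2$ given all other variables. Their only linking set is $D=\{v_1,v_2\}$, and $v_3$ is a merge. By Table 1,

$$\kappa\le\delta_D(\mathrm{An}(v_3))\le4\beta+(2\beta-1)+(k-3)\beta\le\frac{k+3}{k+\ell-3}-1.$$

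The last expression is zero for $\ell=6$ and negative for $\ell\ge7$.

For part 3, (5) gives $\beta^+=1/\ell$. The triple just considered has $\delta_D(\{v_1,v_2,v_3\})=6\beta-1$, so $\beta^-\ge1/6$. Conversely, every d-connected triple in a chain has an interval $D$ that joins $X$ to $Y$ and avoids $Z$. It has at least two members and at most one merge. Suppose this merge is complete in $T$. If $T$ has an incomplete member, $\delta_D(T)\ge2\beta$. Otherwise $T\supseteq D$, and $\delta_D(T)\ge6\beta-1$. So $\beta^-\le1/6$. ∎

### 7.6 The horizon theorem

Fix distinct $x,y$ and a set $K\subseteq V\setminus\{x,y\}$ to be frozen. (Freezing $y$ can never witness causation.) *Free* the variables in $K\cup\{x\}$: delete their incoming edges and allow all their values.

The solutions of the freed model with given values on $K\cup\{x\}$ are exactly the solutions of the original model under the corresponding intervention. So some setting of $K$ witnesses that $x$ causes $y$ iff $x\not\perp y\mid K$ in the freed model. That model satisfies (1), with $p_v=r_v=b_v=1$ for the freed variables.

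Work in its diagram. Let $S=K\cup\{x,y\}$, and let $k$ count the unfreed members of $\mathrm{An}(y)$. The lightest ancestral superset of $S$ is $\mathrm{An}(S)$, with weight $|K|+1+k\beta$. A non-ancestral superset weighs at least $|K|+2$, with equality only if it is $S$.

If $k\beta>1$, then $k\ge2$, so $S$ is not ancestral and is its own closure. As $H(S)$ has no edges, typically $x\perp y\mid K$.

If $k\beta\le1$, the closure is $\mathrm{An}(S)$. If $x\notin \mathrm{An}(y)$, then $x$ is isolated in its graph, and independence is again typical. If $x\in \mathrm{An}(y)$, then $D=V\setminus K$ links the triple. It has no merges, since the members of $K$ are exogenous. So dependence is typical.

Thus $K$ typically supplies a witness if $x$ remains an ancestor of $y$ and $k\le1/\beta$, and typically supplies none otherwise. Whenever $x$ remains an ancestor, $k$ is at least the directed distance from $x$ to $y$ in $\mathcal G$. Freezing everything off a shortest path attains this bound. There are finitely many choices of $x,y,K$, so the theorem follows. ∎

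### 7.7 The square-root theorem

*Part 1.* Let $\beta>1/2$, let $A$ be ancestral, and let $v\notin A$. Then

$$\delta(A\cup\{v\})\le|A|\beta+1<(|A|+2)\beta.$$

Every variable contributes at least $\beta$ to a weight, so $A\cup\{v\}$ is its own closure.

Take $A=\varnothing$. By the extension lemma, typically every value of every endogenous variable is possible. Each exogenous variable typically has a forbidden value. This identifies the exogenous variables.

Now take any ancestral $A$ and $u\in A$. The only family within $A\cup\{v\}$ that can contain $v$ is $F_v$. By the separation corollary, typically

$$u\not\perp v\mid A\setminus\{u\}\quad\text{iff}\quad u\text{ is a parent of }v\text{ and all of }v\text{'s parents lie in }A.$$

Start with $A$ as the set of exogenous variables. Run these tests, record the edges found, add their heads to $A$, and repeat. The set $A$ stays ancestral and grows until it equals $V$. This recovers $\mathcal G$ with at most $|V|^3$ tests.

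*Part 2.* Let $m=\lfloor1/\beta\rfloor\ge2$. Take $m-1$ exogenous variables, each a parent of both $u$ and $v$. Add $u\to v$ for the first diagram and $v\to u$ for the second. Both have $\beta^+=1/m\ge\beta$. In both, a triple is d-connected iff $XYZ$ meets $\{u,v\}$, since the relevant moral graph is then complete and otherwise has no edges.

Take a d-connected triple with $\{u,v\}\not\subseteq Z$. By §7.5, $D=V\setminus Z$ links it. There is at most one merge. If there is one, then $XY$, and hence $D$, contains an exogenous variable. So any $T$ in which the merge is complete has

$$\delta_D(T)\ge m\beta+(2\beta-1)>0.$$

The triple is thus typically dependent in both diagrams. The d-separated triples are typically independent in both.

The remaining triples have $u,v\in Z$. Swapping $u$ and $v$ fixes each of them and carries one random model to the other. Their truth values therefore have the same joint distribution in the two models, which proves part 2.

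*Part 3.* Rational submodular functions can be minimized in polynomial time (Grötschel, Lovász, & Schrijver, 1981). We have $v\in\mathrm{cl}(S)$ iff $\delta$ has the same minimum over supersets of $S\cup\{v\}$ as over supersets of $S$. So closures are computable in polynomial time. For $\beta\ge1/2$, the separation corollary leaves only a graph search.

For any $\beta$,

$$\delta_D(T)=|T|+|T\cap D|-(1-\beta)\sum_{F_v\subseteq T}\big(1+\mathbf 1[F_v\cap D\ne\varnothing]\big)$$

is also submodular. Its minimum over nonempty sets takes $|V|$ minimizations. A linking set with positive minimum is thus a certificate that can be checked in polynomial time, and the problem is in NP.

For hardness, I adapt the reduction from satisfiability to paths avoiding forbidden pairs (Gabow, Maheshwari, & Osterweil, 1976). Put $\gamma=1-2\beta>0$, and fix positive integers $k,\rho$ with

$$5\beta<k\gamma<\rho\beta\le k\gamma+\beta.$$

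Given a 3-CNF formula, create exogenous variables $x$ and $y$, and one exogenous variable for each occurrence of a literal. Arrange them in layers: first $\{x\}$, then one layer per clause, then $\{y\}$. Add the following gadgets, each with $\rho$ exogenous *guards* of its own.

1. For each $u,w$ in consecutive layers, add one variable whose parents are $u$, $w$, and the guards.
2. For each pair $u,w$ of contradictory occurrences, add $k$ variables whose parents are $u$ and the guards. Add another $k$ whose parents are $w$ and the same guards.

Let $Z$ consist of all gadget variables, guards included, and consider $x$ and $y$ given $Z$.

Suppose a superset of $Z\cup\{x,y\}$ omits $j>0$ occurrences. Adding them costs $j\beta$. It also completes at least $j$ gadget variables, since each occurrence has a gadget joining it to the next layer. This saves at least $j(1-\beta)>j\beta$. So the closure is $V$. Outside $Z$, the edges of $H(V)$ are exactly the pairs in consecutive layers. Hence $D\subseteq V\setminus Z$ is linking iff it meets every layer.

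Suppose $D$ contains no contradictory pair. Then each gadget has at most $k$ merges. If one of them is complete in $T$, all the gadget's guards lie in $T$, and the gadget contributes at least $\rho\beta-k\gamma>0$. All other contributions are positive. So $\delta_D(T)>0$ for every nonempty $T$.

Suppose instead that $D$ contains contradictory $u,w$. Let $T$ consist of $u$, $w$, and their gadget of the second kind. Then

$$\delta_D(T)=4\beta+\rho\beta-2k\gamma\le5\beta-k\gamma<0.$$

So $\kappa>0$ iff one can choose a literal from every clause without contradiction, that is, iff the formula is satisfiable. ∎
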